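\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=.95in]{geometry}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\vtype}{\vec{\tau}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\LW}{LW}
\DeclareMathOperator{\rev}{REV}
\DeclareMathOperator*{\E}{\mathbb{E}}

\begin{document}

\title{\bfseries A Direct Proof of the Generalized Prophet Inequality\\ for Utility-Bounded Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Posted prices are usually analyzed for agents who maximize value minus payment. Kroll and Reiffenh\"auser recently treated agents with random budgets and price sensitivities, subject to a return-on-spend constraint. Their main theorem states that $(\lambda,\mu)$-utility-bounded prices obtain a $\lambda/\max\{1,1+\mu-\sigma_{\min}\}$ fraction of the expected liquid welfare of the benchmark. Here $\sigma_{\min}$ is the least price sensitivity if there are no budgets, and $0$ otherwise. Their proof passes through a budget-free proxy instance.

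We prove this theorem in full with two lines of inequalities, using no proxy instance, auxiliary lemma or partition of the agents. The idea is to name, for each agent, a payment that she could afford for the bundle she bought. The same two lines give a refined bound when agents spend at most a given fraction of their budgets, and a family of two-agent auctions shows that its constant is tight for every $\mu>0$. For independent types and finite outcome sets, we also remove the proxy instance from the analysis of balanced prices.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and Motivation}
In an online auction with posted prices, agents arrive one at a time and each buys her favorite bundle from a menu. A prophet inequality compares the expected welfare of this process with that of the best allocation in hindsight. The standard analysis \cite{FGL15,DFKL20} writes welfare as utility plus revenue, and bounds each agent's utility by considering another bundle that she could have bought.

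Two features of advertising markets interfere with this analysis. First, an agent may give her payment only a weight $\sigma\in[0,1]$, her \emph{price sensitivity}, as long as she pays no more than her value. Second, she may have a budget $B$. Efficiency is then measured by \emph{liquid welfare} \cite{DL14}, which replaces her valuation $v$ by $\hat v=\min\{v,B\}$. So the agent maximizes $v-\sigma p$, while the analysis is about $\hat v-p$.

Kroll and Reiffenh\"auser \cite{KR26} bridge this gap for all \emph{utility-bounded} (UB) pricing rules. Roughly, a rule is $(\lambda,\mu)$-UB if the agents have alternative purchases whose total utility under $\hat v$, plus $\mu$ times the revenue, covers a $\lambda$ fraction of the benchmark in expectation. Their theorem yields guarantees for XOS, subadditive, MPH-$k$ and matroid-constrained auctions. The purpose of this note is to simplify its proof.

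\subsection{Our results}
Let $\sigma_{\min}$ denote the least possible price sensitivity when all budgets are infinite, and put $\sigma_{\min}=0$ otherwise.

\begin{theorem}[{\cite[Theorem 3.3]{KR26}}; informal version of Theorem~\ref{thm:main}]
If a pricing rule is $(\lambda,\mu)$-UB with respect to an allocation rule $\ALG$, then its expected liquid welfare is at least $\lambda/K$ times that of $\ALG$, where $K=\max\{1,1+\mu-\sigma_{\min}\}$.
\end{theorem}

\paragraph{An Affordable Payment.}
The capped value $\hat v(z)$ is the largest payment that an agent can afford for the bundle $z$. To bound it from below, it is enough to name one affordable payment. If she bought $z$ and could have bought $y$, we name
\[
\frac{\hat v(y)-p(y)+\mu\,p(z)}{K}.
\]
One line shows that this is at most her value, and another that it is at most her budget. The UB condition says precisely that these payments add up, in expectation, to at least $\lambda/K$ times the benchmark. This is the whole proof.

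\paragraph{Comparison with Earlier Proofs.}
The proof in \cite[Section 3]{KR26}, the only earlier proof of the full theorem that we know, has four steps. It partitions the agents by whether the value of their purchase reaches their budget. It builds a proxy instance with new sensitivities and objectives, which depend on the run of the mechanism. It proves a deviation inequality for each class of agents. Finally, it sums and treats $\mu\le\sigma_{\min}$ and $\mu>\sigma_{\min}$ separately.

We rely on the same facts about an agent, namely that her choice is optimal and obeys her two constraints, and our per-agent inequality can also be extracted from that proof. The saving comes from adding the revenue term first and taking the minimum of value and budget last. In this order there is no need to describe the agent by an objective involving $\hat v$, which is the job of the proxy instance.

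The closest precursor is due to Fotakis, Lotidis and Podimata \cite[Lemma 3.3]{FLP19}. For budgeted utility maximizers they show $2\hat v(z)-p(z)\ge \hat v(y)-p(y)$, which is our per-agent inequality for $\sigma=\mu=1$. They distinguish four cases, according to which of $v(y)$ and $v(z)$ are capped.

\paragraph{Partly Spent Budgets.}
Our two lines keep the effects of objectives and budgets apart. If all sensitivities are at least $s$ and nobody spends more than a $\rho$ fraction of her budget, they give
\[
K=\max\{1+\mu-s,\ 1+\rho\mu\}
\]
(Corollary~\ref{cor:rho}). The budget-free and budgeted bounds of \cite{KR26} are the endpoints $\rho=0$ and $\rho=1$.

\paragraph{Combinatorial Auctions and Balanced Prices.}
The remaining results are supplements, and the main proof does not use them. For XOS auctions with independent types, we show that the refined bound is exact for the usual scaled item prices (Theorem~\ref{thm:xos}). For half-prices the ratio is $\max\{4-2s,2+2\rho\}$. A single family of instances replaces the four constructions in \cite[Lemmas 4.2 and 4.3]{KR26}.

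The proxy instance is used once more in \cite{KR26}, to show that balanced prices are UB. We give a short proof without it for independent types and finite outcome sets (Theorem~\ref{thm:balanced}). All the auctions listed above have finite outcome sets.

\subsection{Further Related Work}
\paragraph{Prophet Inequalities and Balanced Prices.}
Half-prices for XOS auctions come from Feldman, Gravin and Lucier \cite{FGL15}, and balanced prices from D\"utting, Feldman, Kesselheim and Lucier \cite{DFKL20}. In Sections~\ref{sec:xos} and~\ref{sec:balanced} we use their prices and their alternative purchases. We analyze them against a fixed final allocation, a device that appears for item prices in \cite{DKL20} and in \cite[Lemma 1]{BK23}.

\paragraph{Budgets and Agents' Objectives.}
For XOS auctions, the factor $4$ was obtained for budgeted utility maximizers in \cite{FLP19} and for budget-free value maximizers in \cite{DMZ22}. Utility-boundedness is modeled on the smoothness framework of Syrgkanis and Tardos \cite{ST13}. A related reduction to budget-free instances is used in \cite{CKK26} to bound the price of anarchy of first-price auctions.

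\section{Preliminaries}
We work in the model of \cite{KR26}.

\paragraph{Problem Formulation.}
Agents $1,\dots,n$ arrive in this order. Agent $i$ has a set $X_i$ of outcomes, also called bundles, including a null outcome $\emptyset$. The allowed profiles form a set $\mathcal F\subseteq X:=X_1\times\dots\times X_n$ that is closed under replacing coordinates by $\emptyset$. We obtain $\vec x_{[i-1]}$ from $\vec x$ by replacing coordinates $i,\dots,n$ in this way.

\paragraph{Posted Price Mechanisms.}
After the purchases $\vec x_{[i-1]}$, a pricing rule $\vec p$ offers agent $i$ each bundle $y$ at a price $p_i(y\mid\vec x_{[i-1]})\in[0,\infty]$. The null outcome is free, and a bundle that would take the profile outside $\mathcal F$ costs $\infty$.

\paragraph{Agents' Objectives.}
The type $\tau_i=(v_i,B_i,\sigma_i)$ consists of a valuation $v_i:X_i\to\mathbb R_{\ge0}$, a budget $B_i\in(0,\infty]$ and a sensitivity $\sigma_i\in[0,1]$. Put $\hat v_i=\min\{v_i,B_i\}$. A bundle is \emph{feasible} for agent $i$ if its current price is at most its value (the return-on-spend constraint) and at most $B_i$. She buys a feasible bundle maximizing
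\[
v_i(y)-\sigma_i\,p_i(y\mid\vec x_{[i-1]}),
\]
breaking ties arbitrarily without seeing later types. We write $\vec z=\vec z(\vtype)$ for the profile of purchases.

\paragraph{Liquid Welfare and Prophet Inequalities.}
An \emph{instance} is a distribution $\mathcal D$ of type profiles $\vtype$. We say so explicitly where the types need to be independent. The instance is \emph{budget-free} if all budgets are infinite. In that case $\sigma_{\min}$ is the least sensitivity in its support, and otherwise $\sigma_{\min}=0$. Statements about realizations are meant almost surely.

The liquid welfare of $\vec x$ is $\LW(\vec x)=\LW_{\vtype}(\vec x)=\sum_i\hat v_i(x_i)$. An \emph{allocation rule} $\ALG$ maps type profiles to $\mathcal F$, and $\OPT$ is a rule maximizing liquid welfare. We write
\[
A:=\E[\LW(\ALG(\vtype))],\qquad \rev:=\E\Big[\sum_i p_i(z_i\mid\vec z_{[i-1]})\Big].
\]
As in \cite{KR26}, $\E[\LW(\OPT)]$ is assumed finite, so $A$ and $\rev$ are finite too. The \emph{competitive ratio} on a class of instances is the supremum of $\E[\LW(\OPT)]/\E[\LW(\vec z)]$, where the prices may depend on $\mathcal D$.

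\section{Approximation Guarantees}

\subsection{Utility-Bounded Prices}

\begin{definition}[{\cite[Definition 3.2]{KR26}}]
Let $\lambda,\mu\ge0$. A pricing rule is \emph{$(\lambda,\mu)$-UB} on $\mathcal D$ with respect to $\ALG$ if in every realization one can select, possibly at random, a bundle $y_i$ that is feasible for agent $i$ on her arrival, so that
\begin{equation}\label{eq:ub}
\E\Big[\sum_i\big(\hat v_i(y_i)-p_i(y_i\mid\vec z_{[i-1]})\big)\Big]+\mu\rev\ \ge\ \lambda A.
\end{equation}
\end{definition}

The definition in \cite{KR26} asks for this on every instance. Only the instance at hand matters below.

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and $\mu\ge0$, and let $\vec p$ be $(\lambda,\mu)$-UB on $\mathcal D$ with respect to $\ALG$. Then
\[
\E[\LW(\vec z)]\ \ge\ \frac{\lambda}{K}\,\E[\LW(\ALG(\vtype))],\qquad\text{where } K:=\max\{1,\,1+\mu-\sigma_{\min}\}.
\]
\end{theorem}

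\begin{proof}
Fix a realization and an agent, and drop the index and the history from the notation. She chose $z$ when $y$ was feasible, so $\hat v(y)-p(y)\le v(y)-\sigma p(y)\le v(z)-\sigma p(z)$. Hence $t:=\hat v(y)-p(y)+\mu p(z)$ satisfies
\begin{align}
t&\ \le\ v(z)+(\mu-\sigma)\,p(z)\ \le\ K\,v(z),\label{eq:value}\\
t&\ \le\ B+\mu\,p(z)\ \le\ K B.\label{eq:budget}
\end{align}
Line \eqref{eq:value} uses $0\le p(z)\le v(z)$ and $K-1\ge\max\{0,\mu-\sigma\}$. Line \eqref{eq:budget} uses $\hat v(y)\le B$ and $p(z)\le B$, and that $K=1+\mu$ whenever $B$ is finite. Thus $t\le K\hat v(z)$. Sum over the agents and take expectations. The left side becomes the left side of \eqref{eq:ub}, and the right side becomes $K\E[\LW(\vec z)]$.
\end{proof}

No independence and no structure of the valuations or outcome sets was used. The same two lines also give the following refinement.

\begin{corollary}\label{cor:rho}
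Let $s,\rho\in[0,1]$. In the setting of Theorem~\ref{thm:main}, suppose that in every realization all agents satisfy
\begin{equation}\label{eq:rho}
\sigma_i\ge s\qquad\text{and}\qquad p_i(z_i\mid\vec z_{[i-1]})/B_i\le\rho,
\end{equation}
where the quotient is $0$ if $B_i=\infty$. Then the theorem holds with $K=\max\{1+\mu-s,\ 1+\rho\mu\}$.
\end{corollary}

\begin{proof}
We still have $K-1\ge\max\{0,\mu-\sigma\}$, which gives \eqref{eq:value}. For \eqref{eq:budget}, use $B+\mu p(z)\le(1+\rho\mu)B$.
\end{proof}

\subsection{Verifying Utility-Boundedness}
The proof of the main theorem is complete, and we turn to the supplements. From here on, \emph{types are independent and outcome sets are finite}. It then suffices to test the UB condition against each fixed allocation, as is done for welfare in \cite[Lemma 1]{BK23}. For $\vec x\in\mathcal F$, define
\[
U(\vec x):=\E_{\vtype}\Big[\sum_i\max_{y\in X_i}\big(\hat v_i(y)-p_i(y\mid\vec x_{[i-1]})\big)\Big],
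\qquad
P(\vec x):=\sum_i p_i(x_i\mid\vec x_{[i-1]}).
\]

\begin{lemma}\label{lem:fixed}
Let types be independent and outcome sets finite. If $U(\vec x)+\mu P(\vec x)\ge\lambda A$ for all $\vec x\in\mathcal F$, then $\vec p$ is $(\lambda,\mu)$-UB with respect to $\ALG$.
\end{lemma}

\begin{proof}
Let $y_i$ maximize $\hat v_i(y)-p_i(y\mid\vec z_{[i-1]})$. The maximum is nonnegative because $\emptyset$ is free, so $y_i$ is feasible. Since $\tau_i$ is independent of $\vec z_{[i-1]}$ for each $i$, the left side of \eqref{eq:ub} equals $\E[U(\vec z)+\mu P(\vec z)]$.
\end{proof}

\section{Combinatorial Auctions}\label{sec:xos}
Here the outcomes are subsets of a finite set of items, and $\mathcal F$ consists of the profiles of disjoint bundles. Valuations are \emph{XOS}, that is, maxima of nonnegative additive functions.

For each realization and agent, choose weights $\tilde v_{ij}\ge0$ on the items $j\in\OPT_i(\vtype)$ such that $\sum_{j\in S}\tilde v_{ij}\le\hat v_i(S)$ for all $S\subseteq\OPT_i(\vtype)$, with equality for the whole bundle. To obtain such weights, take an additive function attaining $v_i(\OPT_i(\vtype))$ and scale it down to total $\hat v_i(\OPT_i(\vtype))$. Let $r_j$ be the expected weight of item $j$, counting $0$ when it is unallocated. Then $\sum_j r_j=\E[\LW(\OPT)]$. For $\delta\in(0,1)$, the rule $\vec p_\delta$ sells each remaining item $j$ at price $\delta r_j$.

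\begin{theorem}\label{thm:xos}
Let $\delta\in(0,1)$ and $s,\rho\in[0,1]$. On the class of XOS auctions with independent types that satisfy \eqref{eq:rho} under $\vec p_\delta$, the competitive ratio of $\vec p_\delta$ is exactly
\begin{equation}\label{eq:ratio}
\max\left\{\frac{1-s}{1-\delta}+\frac1\delta,\ \ \frac1{1-\delta}+\frac\rho\delta\right\}.
\end{equation}
The lower bound needs only two additive agents of sensitivity $s$, both budget-free if $\rho=0$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Fix $\vec x\in\mathcal F$, and let $T$ be the set of items it allocates. The bundle $\OPT_i(\vtype)\setminus T$ is available after $\vec x_{[i-1]}$, and these bundles are disjoint. Therefore
\[
U(\vec x)\ge\E\Big[\sum_i\sum_{j\in\OPT_i(\vtype)\setminus T}(\tilde v_{ij}-\delta r_j)\Big]\ge(1-\delta)\sum_{j\notin T}r_j,
\qquad P(\vec x)=\delta\sum_{j\in T}r_j.
\]
By Lemma~\ref{lem:fixed}, $\vec p_\delta$ is $(1-\delta,\frac{1-\delta}{\delta})$-UB with respect to $\OPT$, as found in \cite{KR26}. Corollary~\ref{cor:rho} now bounds the ratio by \eqref{eq:ratio}.

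\medskip\noindent
\textbf{Lower bound.} As in \cite{KR26}, the first agent will get a random item cheaply and also take what a later agent values more. Write \eqref{eq:ratio} as $\frac a{1-\delta}+\frac b\delta$, where $(a,b)$ is $(1-s,1)$ or $(1,\rho)$. We choose the first pair in case of a tie, so the second pair occurs only if $s>0$. Fix $0<\epsilon<1/\delta-1$ and a large integer $k$, and put
\[
c:=\frac{\delta a}{(1-\delta)k+1}.
\]
The items are $0,1,\dots,k$, and $J$ is uniform in $\{1,\dots,k\}$. Both agents have sensitivity $s$ and additive valuations:
\[
\begin{array}{c|ccc}
 & \text{item }0 & \text{item }J & \text{each other item}\\\hline
\text{agent }1 & (s+\epsilon)b & a & 0\\
\text{agent }2 & b/\delta & c & c
\end{array}
\]
Agent 2 has a deterministic type with no budget. Agent 1 has budget $B_1=1+\epsilon$ if we use the second pair and $\rho>0$, and no budget otherwise.

Give $J$ to agent 1 and everything else to agent 2. Every item then goes to an agent who values it most, and no value is capped. So this allocation is optimal, and it is unique apart from items worthless to both agents. As $k\to\infty$,
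\[
\LW(\OPT)=a+(k-1)c+\frac b\delta\ \longrightarrow\ \frac a{1-\delta}+\frac b\delta .
\]
Item $0$ costs $b$, and every other item costs
\[
\pi=\frac\delta k\big(a+(k-1)c\big)=\Big(1+\frac{1-\delta}k\Big)c\ \longrightarrow\ 0.
\]

If $b>0$, take $k$ so large that $\pi<\epsilon b$. The bundle $\{0,J\}$ then costs less than $(1+\epsilon)b$. It is feasible for agent 1, since $a+sb\ge b$ and $b\le1$. It gives her the objective $a-s\pi+\epsilon b>a$, while a bundle without item $0$ gives at most $a$. So she buys item $0$. If $b=0$, that item is worthless to both agents. Either way, every remaining item of positive value to agent 2 costs more than that value, and agent 2 obtains no value.

The capped value of agent 1 is at most $1+\epsilon$. Indeed, either this is her budget, or her value $a+(s+\epsilon)b$ for all items is $1+\epsilon$ or $1$. Hence $\LW(\vec z)\le1+\epsilon$.

It remains to check \eqref{eq:rho} when $B_1$ is finite. In that case $s>0$ and $\pi>0$, so agent 1 buys nothing outside $\{0,J\}$. She pays at most $b+\pi\le(1+\epsilon)b=\rho B_1$. Letting $k\to\infty$ and then $\epsilon\to0$ finishes the proof.
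\end{proof}

For $\rho=0$ and $\rho=1$, we recover the tight ratios $\max\{\frac{1-\delta s}{\delta(1-\delta)},\frac1{1-\delta}\}$ and $\frac1{\delta(1-\delta)}$ of \cite{KR26}.

\section{Balanced Prices}\label{sec:balanced}
We state the balancedness conditions of \cite{DFKL20} directly for liquid welfare. For each $\vec x\in\mathcal F$, fix a nonempty set $\mathcal F_{\vec x}\subseteq X$ that is \emph{exchange-compatible}, meaning that $(y_i,\vec x_{-i})\in\mathcal F$ for all $\vec y\in\mathcal F_{\vec x}$ and all $i$. Put $W_{\vtype}(\vec x):=\max_{\vec y\in\mathcal F_{\vec x}}\LW_{\vtype}(\vec y)$.

\begin{definition}\label{def:balanced}
Let $\alpha>0$ and $\beta_1,\beta_2\ge0$. A family of pricing rules $(\vec p^{\vtype})$ is \emph{$(\alpha,\beta_1,\beta_2)$-balanced} with respect to $\ALG$ if, for all realizations $\vtype$, all $\vec x\in\mathcal F$ and all $\vec y\in\mathcal F_{\vec x}$,
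\begin{align}
\sum_i p_i^{\vtype}(x_i\mid\vec x_{[i-1]})&\ge\frac1\alpha\big(\LW_{\vtype}(\ALG(\vtype))-W_{\vtype}(\vec x)\big),\label{eq:high}\\
\sum_i p_i^{\vtype}(y_i\mid\vec x_{[i-1]})&\le\beta_1W_{\vtype}(\vec x)+\beta_2\LW_{\vtype}(\ALG(\vtype)).\label{eq:low}
\end{align}
\end{definition}

\begin{theorem}\label{thm:balanced}
Let types be independent and outcome sets finite, and let $(\vec p^{\vtype})$ be $(\alpha,\beta_1,\beta_2)$-balanced with respect to $\ALG$. If $\delta>0$ and $\delta(\beta_1+\beta_2)<1$, then $\vec p:=\delta\E[\vec p^{\vtype}]$ is $(\lambda,\mu)$-UB with respect to $\ALG$, where
\[
\lambda=1-\delta\beta_1-\delta\beta_2,\qquad\mu=\alpha(1-\delta\beta_1)/\delta .
\]
\end{theorem}

\begin{proof}
Fix $\vec x\in\mathcal F$ and let $W:=\E[W_{\vtype}(\vec x)]$, which is at most $n\E[\LW(\OPT)]$ and thus finite. Averaging \eqref{eq:high} gives
\[
\mu P(\vec x)\ge(1-\delta\beta_1)(A-W).
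\]
Averaging \eqref{eq:low} gives $\sum_i p_i(y_i\mid\vec x_{[i-1]})\le\delta\beta_1W+\delta\beta_2A$ for every $\vec y\in\mathcal F_{\vec x}$. Applying this, in each realization, to a profile $\vec y$ attaining $W_{\vtype}(\vec x)$ yields
\[
U(\vec x)\ge(1-\delta\beta_1)W-\delta\beta_2A.
\]
The two bounds add up to $\lambda A$, so Lemma~\ref{lem:fixed} applies.
\end{proof}

For finite outcome sets, this contains \cite[Theorem 5.3]{KR26}. The hypotheses there attach to each $\vtype$ a proxy profile with valuations $\hat v_i$ and a pricing rule balanced for that profile. They also require that passing to the proxy changes neither the average prices nor the liquid welfare of $\ALG$. So the attached rules satisfy Definition~\ref{def:balanced} and have the required average.

\section{Conclusion}
The welfare guarantee for utility-bounded prices comes down to checking one payment per agent against her value and her budget. Price sensitivity enters only the first check, and the budget only the second. This explains why budgets act like value maximizers in the bound of \cite{KR26}: the constants $1+\mu-s$ and $1+\rho\mu$ have the same worst case, $1+\mu$. Our lower bound concerns only the rules $\vec p_\delta$, and it leaves open how much better other pricing rules can do.

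\end{document}
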